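# SAMPLING BY INVERSE EMPIRICAL RATES AT THE FEASIBILITY BOUNDARY: THREE SYSTEMS CAN SHARE THE BUDGET, BUT NOT FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Szechtman and Yücesan classify simulated systems by sampling each with probability inversely proportional to its estimated large deviations rate. They assume that no mean lies on the boundary of the feasible set. We ask what happens when several do. Suppose that the outputs are independent and light tailed, and that the rates are estimated by the empirical rate function or a statistic close to it. Then, almost surely, the limit points of the sampling fractions are exactly the probability vectors carried by at most three boundary systems. For the deterministic variant of the rule, without forced sampling, three becomes two. For normal systems with known variances at distance of order $\varepsilon$ from the boundary, with a fixed warm-up and no forced sampling, we find the limiting expected number of errors. The two rules need more replications than equal allocation, by factors of order $\sqrt{\log(1/\varepsilon)}$ and $\log\log(1/\varepsilon)$. A logarithmic offset repairs the randomized rule. The original stochastic approximation estimator lies outside our class, and we treat it separately for bounded outputs and boundary point zero.

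## 1 BACKGROUND

In feasibility determination, a simulation budget is divided among $r$ systems in order to decide which of their means belong to $\Gamma=[\gamma,\infty)$. Following the approach of Glynn and Juneja (2004), Szechtman and Yücesan (2008) showed that the best static fractions are inversely proportional to the large deviations rates at $\gamma$. They proposed two ways to pursue these fractions with estimated rates. One draws the next system at random from the estimated fractions. The other picks the system with the smallest product of sample size and estimated rate.

Their analysis excludes systems with mean $\gamma$. Such a system has rate zero, so the formula awards it the whole budget. With two or more of them, the formula says nothing. How is the budget then divided? The question also matters off the boundary, because a system at distance $\varepsilon$ from $\gamma$ resembles a boundary system for roughly its first $\varepsilon^{-2}$ replications.

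Later work on these rules has concentrated on error probabilities. For normal outputs with a common variance, the deterministic rule is the APT algorithm of Locatelli, Gutzeit, and Carpentier (2016) with zero tolerance. The budget required by their bound contains an iterated logarithm. Tao et al. (2019) and Ouhamma et al. (2021) bound the expected number of errors of related index rules. In ranking and selection, Wu and Zhou (2018) prove that randomized and deterministic allocations converge when the means are distinct. They, and more generally Li and Wan (2026), show that such convergence need not give exponentially small errors.

Ties have been studied for algorithms that minimize regret. Kalvit and Zeevi (2021) show that upper confidence bound sampling divides the budget evenly between two equal arms, while Thompson sampling need not. Han (2026) proves that the Thompson fractions of several optimal arms have a nondegenerate limit law. For competing growth processes with independent waiting times, Bäumler and Iyer (2025) prove that every ranking recurs when there is no permanent leader.

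The behavior found here is different. At a typical late stage of the randomized rule, one system holds nearly everything. Yet any three boundary systems come to share the budget infinitely often, in proportions arbitrarily close to any prescribed ones, while the fourth largest fraction tends to zero. These conclusions do not depend on the output distributions. Near the boundary, the same mechanism leaves some systems to be classified by a coin toss at budgets where equal allocation is almost always right. In particular, the iterated logarithm for APT is necessary, and we find its constant. To our knowledge, neither the limit sets nor these error limits have been obtained before.

Several of our tools are borrowed. The continuous-time embedding is that of Athreya and Karlin (1968) and of Rubin (see Davis 1990). The running maximum of the smallest index is used by Ouhamma et al. (2021). Logarithmic offsets appear in the index of Tao et al. (2019). Weights that oscillate because their logarithms form a random walk go back at least to Berk (1966). The number three comes from the classical fact that Brownian motion is recurrent in the plane and transient in space.

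Section 2 relates the rules to a diffusion. Section 3 finds the limit sets. Section 4 treats systems near the boundary and gives the repair, and Section 5 lists what remains open.

## 2 SAMPLING RULES AND THEIR CLOCKS

System $i\in\{1,\ldots,r\}$, where $r\ge2$, produces i.i.d. outputs $X_{i,1},X_{i,2},\ldots$ with mean $\mu_i$ and running average $\bar X_i(k)$. Put

$$I_i=\sup_\theta\{\theta\gamma-\log E\exp(\theta X_{i,1})\},\qquad B=\{i:\mu_i=\gamma\}.$$

When $B$ is empty, the optimal static fractions are $p_i^*=1/(HI_i)$, where $H=\sum_j 1/I_j$.

Let $\hat I_i(k)\in(0,\infty)$ be an estimate of $I_i$ computed from the first $k$ outputs of system $i$, and let $Q_i(k)=2k\hat I_i(k)$. The vector of sample sizes after $n$ stages is $\lambda_n=(\lambda_{i,n})$, with warm-up $\lambda_{i,0}=n_0\ge1$. The two rules are as follows.

**Rule R.** Sample system $i$ with probability proportional to $1/\hat I_i(\lambda_{i,n})$.

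**Rule D.** Sample any system that minimizes $Q_i(\lambda_{i,n})$.

A *forced round* is a stage, fixed in advance, at which every system is sampled once. We write $f(n)$ for the number of forced rounds among the first $n$ stages, and take $f=0$ unless stated otherwise. In almost sure statements, the constants in $O(\cdot)$ may be random. We assume:

**A1.** The systems are independent. Each has variance $\sigma_i^2>0$ and a moment generating function that is finite near zero.

**A2.** For $i\notin B$, $\hat I_i(k)\to I_i\in(0,\infty)$ a.s. For $i\in B$ and some $\eta>0$,
$$Q_i(k)=k(\bar X_i(k)-\gamma)^2/\sigma_i^2+O(k^{-\eta})\quad\text{a.s.}$$

**Example 1** *For normal outputs with known variances, $\hat I_i(k)=(\bar X_i(k)-\gamma)^2/(2\sigma_i^2)$ satisfies A2.*

**Example 2** *Assume A1, and suppose that each supremum defining $I_i$ is attained in the interior of the domain of the moment generating function. Then the empirical rate function*
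$$-\inf_\theta\Lambda_k(\theta),\qquad \Lambda_k(\theta)=\log\frac1k\sum_{l\le k}\exp(\theta(X_{i,l}-\gamma)),$$
*truncated to $[k^{-2},k]$, satisfies A2.*

Indeed, for $i\notin B$ the convex functions $\Lambda_k$ converge near the unique minimizer of their limit, so their minima converge. For $i\in B$, let $y=\bar X_i(k)-\gamma$. The strong law bounds $\Lambda_k'''$ near zero uniformly in $k$. The minimizer is therefore $O(|y|)$, and $-\inf\Lambda_k=y^2/(2\Lambda_k''(0))+O(|y|^3)$. Both $y$ and $\Lambda_k''(0)-\sigma_i^2$ are $O(k^{-1/2}\log k)$, so any $\eta<1/2$ will do.

We next attach a diffusion to each $i\in B$. By Komlós, Major, and Tusnády (1976), there are independent standard Brownian motions $W_i$ with $k(\bar X_i(k)-\gamma)=\sigma_iW_i(k)+O(\log k)$ a.s. The process $Z_i(u)=e^{-u/2}W_i(e^u)$ is a stationary Ornstein–Uhlenbeck process. It solves $dZ_i=-\frac12Z_i\,du+d\tilde W_i$ for a Brownian motion $\tilde W_i$. The law of the iterated logarithm gives $Z_i(u)^2=O(\log u)$, and Brownian increments over bounded intervals near time $k$ are $O(\log k)$. Hence, after decreasing $\eta$,

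$$\sup_{k\le s\le k+1}|Q_i(k)-Z_i(\log s)^2|=O(k^{-\eta})\quad\text{a.s.}\tag{1}$$

Define
$$F_i(u)=\int_0^uZ_i(s)^2ds,\qquad U_i=F_i^{-1},\qquad V_i(t)=Z_i(U_i(t))^2.$$
By ergodicity, $F_i(u)\sim u$. By the Dambis–Dubins–Schwarz theorem, the processes $\beta_i(t)=-\int_0^{U_i(t)}Z_i\,d\tilde W_i$ are standard Brownian motions, and they are independent. Itô's formula for $Z_i^2$ gives

$$U_i(t)=t+2\beta_i(t)+V_i(t)-V_i(0).\tag{2}$$

In particular, a.s., for every fixed $h$,

$$U_i(t+h)=t+2\beta_i(t)+O(\log t).\tag{3}$$

Rule R can be run in continuous time. Let $\xi_{i,k}$ be independent exponential variables of mean one, independent of everything above. A system with $k$ outputs waits for a time $2\xi_{i,k}\hat I_i(k)$ and is then sampled. A forced round takes no time and cuts short all current waits. By lack of memory, the order of sampling is that of Rule R. Let $t_n$ be the time of stage $n$, and $T_i(k)$ the time at which system $i$ reaches $k$ outputs. Then

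$$T_i(\lambda_{i,n})\le t\le T_i(\lambda_{i,n}+1)\qquad\text{for }t_n\le t\le t_{n+1}.\tag{4}$$

The first proposition reads the sample sizes off the diffusion.

**Proposition 1** *Assume A1, A2 and $B\neq\emptyset$. Run Rule R with $f(n)=O(n^\kappa)$ for some $\kappa\in[0,1)$. Almost surely, $t_n\sim\log n$, and there is a random integer $C\ge1$ such that*
$$U_i(t-C)\le\log(\lambda_{i,n}+1),\qquad \log\lambda_{i,n}\le U_i(t+C)\tag{5}$$
*for all $i\in B$, all large $n$ and all $t\in[t_n,t_{n+1}]$.*

**Proof:** Let $T_i^0(k)=\sum_{l=n_0}^{k-1}2\xi_{i,l}\hat I_i(l)$, so that $T_i\le T_i^0$. For $i\notin B$, we have $T_i^0(k)\sim2kI_i$, and the $l$th term is $O(\log l)$. For $i\in B$, the $l$th term is $O(l^{-1}\log^2l)$. In this case $\sum_l\hat I_i(l)^2<\infty$, so conditioning on the outputs shows that $\sum_l(\xi_{i,l}-1)\hat I_i(l)$ converges. Together with (1), this yields
$$T_i^0(k)=F_i(\log k)+O(1).\tag{6}$$

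We must show that forced rounds remove only a finite amount of time from a boundary system. Fix $\rho\in(\kappa,1)$ and let $n'=\lfloor n^\rho\rfloor$. Between stages $n'$ and $n$, some system passes from at most $n_0+n'$ outputs to at least $n/r$, and at most $f(n)$ of its waits are cut short. If it lies outside $B$, the passage takes time of order $n$. If it lies in $B$, the time lost is $O(n^{\kappa-\rho}\log^2n)$, and (6) applies. In either case,
$$t_n-t_{n'}\ge(1-o(1))(\log n-\log n').$$
Iterating the map $n\mapsto n'$ gives $\liminf t_n/\log n\ge1$.

For $i\in B$, (4) and (6) give $t_n\le(1+o(1))\log\lambda_{i,n}$. Thus $t_n\sim\log n$ and $\lambda_{i,n}=n^{1-o(1)}$. It follows that only $O(k^\rho)$ of the first $k$ waits of system $i$ are cut short. Summing over dyadic blocks, their total length is $O(\sum_j2^{\rho j}j^22^{-j})$, which is finite. So (6) holds for $T_i$ as well, and (4) gives (5). $\otimes$

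The constant $C$ depends on the whole future of the run. We therefore need a recurrence statement that holds for all $C$ at once.

**Proposition 2** *Let $U_1,\ldots,U_q$, $q\ge3$, be independent copies of the process above. Almost surely, for every $d\in\mathbb R^3$, $\varepsilon>0$ and integer $C\ge1$, there are arbitrarily large times $t$, each with a number $u$, such that*
$$|U_i(t\pm C)-u-d_i|\le\varepsilon\quad(i\le3),\qquad U_l(t+C)\le u-\sqrt t/2\quad(l>3).$$

**Proof:** We first bring the three processes close together, and then steer them into position.

*Step 1: returns of the Brownian motions.* For integer $t$, let $\mathcal E_t(K)$ be the event that

- (i) $|\beta_i(t)-\beta_1(t)|\le1$ for $i=2,3$;
- (ii) $\beta_l(t)\le\beta_1(t)-\sqrt t$ for $l>3$;
- (iii) $2(\beta_i(s)-\beta_i(t))\le K+(t-s)/2$ for all $s\in[0,t]$ and $i\le3$.

The probability that (i), (ii) and $|\beta_1(t)|\le\sqrt t$ all hold is at least $c/t$. On that event, for large $t$, condition (iii) with $K=1$ holds whenever the three bridges $\beta_i(s)-(s/t)\beta_i(t)$ stay below $1/2+(t-s)/8$. The bridges are independent of each other and of the endpoints. A bridge of length $t$ crosses a line with end heights $y_0,y_1>0$ with probability $\exp(-2y_0y_1/t)$, which here is at most $e^{-1/8}$. Hence $P(\mathcal E_t(1))\ge c'/t$ for large $t$.

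Condition (i) alone gives $P(\mathcal E_t(1))=O(1/t)$ and, for $s<t$,
$$P(\mathcal E_s(1)\cap\mathcal E_t(1))=O\left(\frac1{s(t-s)}\right).$$
The lemma of Kochen and Stone (1964) now gives
$$P(\mathcal E_t(1)\text{ i.o.})\ge\limsup_{N\to\infty}\frac{\left(\sum_{t\le N}P(\mathcal E_t(1))\right)^2}{\sum_{s,t\le N}P(\mathcal E_s(1)\cap\mathcal E_t(1))}>0.$$

Consider the event that $\mathcal E_t(K)$ occurs infinitely often for some $K$. It is unchanged if (iii) is required only for $s\ge s_0$, since the earlier times can be absorbed into $K$. It is thus a tail event of $(\beta_1,\ldots,\beta_q)$, and has probability one.

*Step 2: returns of the $U_i$.* If $V_i\ge2$ on $[s,t]$, then $U_i(t)-U_i(s)\le(t-s)/2$. On $\mathcal E_t(K)$, (2) and (iii) then give $V_i(t)\le V_i(s)+K$ for $i\le3$. Taking for $s$ the last time up to $t$ at which $V_i\le2$, or zero if there is none, we obtain
$$V_i(t)\le\max\{2,V_i(0)\}+K.$$
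By (2) and (3), there is therefore a.s. a larger integer $K$ for which the following event $\mathcal A_t(K)$ occurs at infinitely many integers $t$:
$$V_i(t)\le K,\quad|U_i(t)-U_1(t)|\le K\quad(i\le3),\qquad U_l(t)\le U_1(t)-\sqrt t\quad(l>3).$$

*Step 3: steering.* It suffices to treat each of the countably many choices of integers $K,C$ and rational $d$ and $\varepsilon<1$. Adding a common constant, we may assume $d_i\ge K+2$. Put $u=U_1(t)$, and let $\mathcal S_t$ be the event that
$$u+d_i-\varepsilon<U_i(t+1),\qquad U_i(t+1+2C)<u+d_i\qquad(i\le3).$$

Let $\mathcal G_t$ be generated by the processes $Z_i$, each stopped at its own time $U_i(t)$. On $\mathcal A_t(K)$, the numbers $h_i=u+d_i-U_i(t)$ lie in $[2,K+d_i]$. By independence and the strong Markov property,
$$P(\mathcal S_t\mid\mathcal G_t)=\prod_{i\le3}\pi(Z_i(U_i(t)),h_i),$$
where, for an Ornstein–Uhlenbeck process $Z$ started at $z$,
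$$\pi(z,h)=P_z\left(\int_0^{h-\varepsilon}Z^2<1,\ \int_0^hZ^2>1+2C\right).$$

This is the probability of a nonempty open set of paths. It is positive because $Z$ has full support among continuous paths from $z$. It is lower semicontinuous in $(z,h)$ by Fatou's lemma, since changing $z$ adds a multiple of $e^{-s/2}$ to the path. So $\pi$ is bounded away from zero on the compact set in question.

We have $\mathcal A_t(K)\cap\mathcal S_t\in\mathcal G_{t+1+2C}$. Apply the conditional Borel–Cantelli lemma along each residue class modulo $1+2C$. It shows that if $\mathcal A_t(K)$ occurs infinitely often, then a.s. so does $\mathcal A_t(K)\cap\mathcal S_t$. The corresponding times $t+1+C$ have the required properties, those for $l>3$ following from (3). $\otimes$

## 3 ALLOCATION ON THE BOUNDARY

Let $\mathscr M_j(B)$ be the set of probability vectors whose support lies in $B$ and has at most $j$ elements. Throughout, $G_1,\ldots,G_r$ are independent standard normal variables. Our main result describes Rule R.

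**Theorem 1** *Assume A1, A2 and $B\ne\emptyset$. Run Rule R with $f(n)=O(n^\kappa)$ for some $\kappa\in[0,1)$.*

*(a) Almost surely, the set of limit points of $\lambda_n/n$ is $\mathscr M_3(B)$.*

*(b) Jointly for $i\in B$,*
$$\frac{\log(\lambda_{i,n}/n)}{\sqrt{\log n}}\Rightarrow2\Big(G_i-\max_{j\in B}G_j\Big).$$
*In particular, $\max_i\lambda_{i,n}/n\to1$ in probability.*

*(c) For $i\notin B$, $\lambda_{i,n}-f(n)\sim(\log n)/(2I_i)$ a.s.*

**Proof:** Since $t_n\to\infty$, every system is sampled infinitely often. The unforced samples of a system $i\notin B$ form a counting process whose intensity tends to $1/(2I_i)$. The martingale strong law and $t_n\sim\log n$ give (c). Thus $\sum_{i\in B}\lambda_{i,n}\sim n$.

By (3) and (5),
$$\log\lambda_{i,n}=t_n+2\beta_i(t_n)+O(\log t_n),\qquad i\in B.\tag{7}$$
Because $t_n/\log n\to1$, we have $\beta_i(t_n)=\beta_i(\log n)+o_P(\sqrt{\log n})$. Also, $\max_{i\in B}\log\lambda_{i,n}=\log n+O(1)$. This proves (b).

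Suppose that a limit point has four positive coordinates, say the first four. By (7), the vector $(\beta_2-\beta_1,\beta_3-\beta_1,\beta_4-\beta_1)(t)$ is $O(\log t)$ along a sequence $t\to\infty$. This vector is an invertible linear image of a three-dimensional Brownian motion. The norm of such a motion, divided by $t^{1/4}$, tends to infinity a.s. (Dvoretzky and Erdős 1951). So all limit points lie in $\mathscr M_3(B)$.

Conversely, label any three boundary systems $1,2,3$. Apply Proposition 2 with the constant $C$ of Proposition 1. For any $d$ and $\varepsilon$, there are arbitrarily late stages at which
$$|\log\lambda_{i,n}-u-d_i|\le2\varepsilon\qquad(i\le3),$$
while every other boundary system has $o(e^u)$ outputs. Letting $\varepsilon\to0$, the probability vector proportional to $(e^{d_1},e^{d_2},e^{d_3},0,\ldots,0)$ is a limit point. The limit set is closed, so it contains the whole triangle. If $|B|<3$, add independent dummy processes in Proposition 2 and ignore their coordinates. $\otimes$

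Rules R and D aim at the same fractions when $B$ is empty. With three or more boundary systems, their limit sets have different dimensions.

To study Rule D, put
$$\bar Q_i(k)=\max_{n_0\le l\le k}Q_i(l),\qquad\ell_n=\max_{s\le n}\min_iQ_i(\lambda_{i,s}),$$
with $\bar Q_i(n_0-1)=0$. A system is sampled only when its index is the smallest, so
$$\bar Q_i(\lambda_{i,n}-1)\le\ell_n\le\bar Q_i(\lambda_{i,n}).\tag{8}$$
Moreover,
$$Q_i(\lambda_{i,n})<\ell_n\quad\text{for at most one }i.\tag{9}$$
This follows by induction. A system below $\ell_n$ is the one sampled next, the other indices do not change, and no system is below $\ell_n$ at a stage where $\ell_n$ increases.

We also use the theorem of Darling and Erdős (1956) in the following form. There is a function $c(u)\sim2\log u$ such that $\max_{[0,u]}Z_i^2-c(u)$ converges in distribution to a Gumbel law.

**Theorem 2** *Assume A1, A2 and $B\ne\emptyset$. Under Rule D without forced rounds, the set of limit points of $\lambda_n/n$ is a.s. $\mathscr M_2(B)$.*

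**Proof:** Applying (8) to a boundary system gives $\ell_n=O(\log\log n)$. Hence $\lambda_{i,n}=o(n)$ for $i\notin B$.

Given the path up to time $3j$, the variable $Z_i(3j+3)$ is normal with variance $1-e^{-3}$. For large $u$, its square exceeds $\frac32\log u$ with conditional probability at least $u^{-4/5}$. Therefore
$$P\Big(\max_{[0,u]}Z_i^2\le\tfrac32\log u\Big)\le\exp(-\lfloor u/3\rfloor u^{-4/5}),$$
which is summable over integers $u$. Applying (1) and (8) to the most sampled system shows that a.s. $\ell_n\ge\frac43\log\log n$ eventually. By (8), every system is then sampled infinitely often.

Suppose that a limit point has three positive coordinates. At the corresponding stages, two of the three systems have index at least $\ell_n$, by (9). Then, for some integer $w$ and infinitely many integers $j$, two of the processes $Z_i^2$ exceed $\frac54\log j$ on $[j,j+w]$. By independence and Gaussian concentration for the supremum, this has probability at most $j^{-5/4+o(1)}$. The Borel–Cantelli lemma rules it out for every $w$.

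It remains to obtain the edge between two boundary systems, say 1 and 2. For $i\in B$ and $j=0,1,2,3$, let
$$Y_{i,j}=\max_{[ju,(j+1)u]}Z_i^2-c(u).$$
As $u\to\infty$, these converge jointly to independent Gumbel variables. To see this, delete the first $\sqrt u$ units of each interval. Since $c(u)-c(\sqrt u)\to\infty$, no maximum changes, with probability tending to one. The shortened intervals are asymptotically independent because $Z_i$ is strongly mixing.

Consequently, the event
$$1<Y_{1,0}<2,\qquad Y_{1,1},Y_{1,2},Y_{1,3},Y_{2,0},Y_{2,1}<0,$$
$$Y_{2,2}>3,\qquad Y_{l,0}>3\quad(l\in B\setminus\{1,2\})$$
has a positive limiting probability. With positive probability, it occurs for infinitely many integers $u$. Since $c(u)\to\infty$, this is a tail event of the $W_i$, so its probability is one.

Take such a large $u$, and consider the stages at which $e^u<\lambda_{1,n}\le e^{4u}$. By (1) and (8), $\ell_n=\bar Q_1(\lfloor e^u\rfloor)$ throughout, and the index of system 1 is below this level. By (9), only system 1 is sampled. By (8), meanwhile, $e^{2u}<\lambda_{2,n}\le e^{3u}$, and each other boundary system has at most $e^u$ outputs. As $\lambda_{1,n}$ rises in unit steps from $e^u$ to $e^{4u}$, the allocation passes within $o(1)$ of every point of the edge. $\otimes$

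**Remark.** Some condition like A2 is needed. To save computation, Szechtman and Yücesan replace the empirical rate function by a recursion. For $\gamma=0$, with the system index omitted, it reads
$$w_k=e^{\theta_kX_{k+1}},\qquad\theta_{k+1}=\theta_k-\frac{X_{k+1}w_k}{k+1},\qquad M_{k+1}=M_k+\frac{w_k-M_k}{k+1}.$$
The new rate estimate is $-\log M_{k+1}$ if this is positive. Otherwise it is the smallest of the $r$ current estimates. On the boundary, this fallback eventually takes over.

**Proposition 3** *Let $\gamma=0$, and let the systems be independent, with bounded outputs that take both signs. Run Rule R with this recursion, with $f(n)\to\infty$ and $f(n)=o(n)$. Start from positive finite estimates, $M_{n_0}>0$ and $\theta_{n_0}^2\le\log n_0$. If $n_0$ is large enough, then $\lambda_n/n$ converges a.s. to a vector whose coordinates are all positive and are equal on $B$.*

**Proof:** We have
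$$(k+1)(\theta_{k+1}^2-\theta_k^2)=-2\theta_kX_{k+1}w_k+\frac{X_{k+1}^2w_k^2}{k+1}.\tag{10}$$
The first term on the right is at most $2/e$. The second is $O(k^{-1/2})$ when $\theta_k^2\le\log k$. For large $n_0$, induction therefore gives $\theta_k^2\le\log k$ for all $k$.

Let $M(\cdot)$ be the moment generating function and $\theta^*$ its minimizer. The conditional mean increment of $(\theta_k-\theta^*)^2$ is
$$-2(\theta_k-\theta^*)M'(\theta_k)/(k+1)+O(k^{-3/2}).$$
Supermartingale convergence and strict convexity give $\theta_k\to\theta^*$. The martingale strong law then gives $M_k\to M(\theta^*)$. So the estimates outside $B$ converge to $I_i>0$.

For a boundary system, $\theta^*=0$. Suppose $\sum\theta_k^2<\infty$. Then $\sum\theta_kX_{k+1}w_k$ converges, as its terms have conditional mean and variance $O(\theta_k^2)$. Summing (10) gives $k\theta_k^2\to\infty$, a contradiction. Hence $\sum\theta_k^2=\infty$ a.s.

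The increments $w_k-1$ of $k(M_k-1)$ have conditional mean $(\sigma^2/2+o(1))\theta_k^2$ and conditional variance $O(\theta_k^2)$. Thus $k(M_k-1)\to\infty$, and from some stage on every boundary system uses the fallback. Their estimates are then nonincreasing and bounded away from zero. Each is repeatedly set to at most each of the others, so they have a common positive limit. The sampling probabilities converge, and the martingale strong law transfers their limit to $\lambda_n/n$. $\otimes$

## 4 ERRORS NEAR THE BOUNDARY

Declare system $i$ feasible when $\bar X_i(\lambda_{i,n})\ge\gamma$, and let $g_n$ be the expected number of wrong declarations.

By the *critical regime* we mean a sequence of problems with the normal outputs and estimates of Example 1, with $B=\emptyset$, with $r$ and $p^*$ fixed, and with
$$L=\log(H/n_0)\to\infty.$$
The warm-up size may vary along the sequence. If it is fixed and the scaled distances to $\gamma$ are of order $\varepsilon$, then $H$ is of order $\varepsilon^{-2}$ and $L\sim2\log(1/\varepsilon)$. Equal allocation has $g_n\to0$ whenever $n/H\to\infty$. The two adaptive rules need more.

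**Theorem 3** *Consider the critical regime without forced rounds, and fix $x>0$.*

*(a) Under Rule R with $n=\lfloor xH\sqrt L\rfloor$,*
$$g_n\to\frac12\sum_{i=1}^rP\Big(\sum_jp_j^*(G_i-G_j)^+>x\Big).$$

*(b) Under Rule D with $n=\lfloor xH\log L\rfloor$, if $x$ is not the sum of a subset of the $p_j^*$,*
$$g_n\to\frac12\sum_{i=1}^rP\Big(\sum_{j:\,G_j<G_i}p_j^*>x\Big).$$

**Proof:** Let $\delta_i=(\mu_i-\gamma)/\sigma_i$, so that $\delta_i^2=2I_i=2/(p_i^*H)$. Represent the standardized noise of system $i$ by the increments of $W_i$. Then
$$Q_i(k)=(Z_i(\log k)+\delta_i\sqrt k)^2.$$
Put $k_-=\lceil H/\log L\rceil$ and $k_+=n+n_0+1$. Call system $i$ *neglected* if $\lambda_{i,n}\le k_-$.

*Reduction to neglect.* Whether $i$ is neglected, and its classification in that case, depend on its outputs only through the first $k_-$. Replacing $\mu_i$ by $\gamma$ changes their law by $O(|\delta_i|\sqrt{k_-})=o(1)$ in total variation. After the replacement, reflecting its outputs about $\gamma$ preserves their law and the allocation, and reverses the classification. Hence
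$$P(i\text{ is neglected and misclassified})=\tfrac12P(i\text{ is neglected})+o(1).\tag{11}$$
On the other hand, time inversion gives, for every $K>0$,
$$P(\lambda_{i,n}\ge KH,\ i\text{ is misclassified})\le P\Big(\max_{[0,1]}|W_i|\ge\sqrt{2K}\Big).\tag{12}$$
It therefore suffices to find the limiting probability of neglect, and to show that $P(k_-<\lambda_{i,n}<KH)\to0$ for every $K$.

*Part (a).* Let
$$G_i'=\frac{F_i(\log H)-F_i(\log n_0)-L}{2\sqrt L}.$$
By stationarity and (2), $G'\Rightarrow G$. We claim that, uniformly for $k_-\le k\le k_+$,
$$T_i(k)=L+2\sqrt L\,G_i'+2kI_i+o_P(\sqrt L).\tag{13}$$
To see this, write $2\hat I_i(l)=W_i(l)^2/l^2+2\delta_iW_i(l)/l+2I_i$, and note that $n_0I_i\to0$. There are four errors to bound.

- Replacing each $\xi_{i,l}$ by one removes a martingale of variance $O(1+k_+\delta_i^4)=O(1)$, to which Doob's inequality applies.
- The absolute values of the middle terms have total mean $O(|\delta_i|\sqrt{k_+})=O(L^{1/4})$.
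- Replacing $W_i(l)^2/l^2$ by $\int_l^{l+1}W_i(s)^2s^{-2}ds$ has mean absolute error $O(l^{-3/2})$, which is summable.
- The integral over $[k_-,k_+]$, an interval containing $H$, has mean $\log(k_+/k_-)=O(\log L)$.

This proves (13). Now put $\tau'=(t_n-L)/(2\sqrt L)$. By (4) and (13), a system that is not neglected satisfies $\lambda_{i,n}I_i/\sqrt L=\tau'-G_i'+o_P(1)$. A neglected system satisfies $\tau'\le G_i'+o_P(1)$. In both cases,
$$\lambda_{i,n}I_i/\sqrt L=(\tau'-G_i')^++o_P(1).$$

Multiplying by $p_i^*$ and summing gives $\sum_ip_i^*(\tau'-G_i')^+=x+o_P(1)$. Thus $(\tau',G')\Rightarrow(\tau,G)$, where $\tau$ is the unique root of $\sum_jp_j^*(\tau-G_j)^+=x$. Since $P(\tau=G_i)=0$, the probability of neglect tends to $P(G_i>\tau)$, and $P(k_-<\lambda_{i,n}<KH)\to0$. Finally, $G_i>\tau$ exactly when $\sum_jp_j^*(G_i-G_j)^+>x$.

*Part (b).* Let $m_i=\bar Q_i(k_-)$. If all the $\delta_i$ were zero, the $m_i$ would be i.i.d. and atomless, with $m_i/(2\log L)\to1$ in probability. The last assertion follows from the Darling–Erdős theorem, applied on $[\log n_0,\log k_-]$ for the upper bound and, with (1), on the second half of this interval for the lower bound. The total variation bound transfers these properties to the actual means. So $m_i/(2\log L)\to1$ in probability, and the ordering of the $m_i$ is asymptotically uniform.

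The interval $[\log k_-,\log k_+]$ has length $O(\log\log L)$. Hence $Q_i(k)=2kI_i+o_P(\log L)$ uniformly for $k_-\le k\le k_+$. Put $y_i=\lambda_{i,n}I_i/\log L$ and $z=\ell_n/(2\log L)$, so that $\sum_ip_i^*y_i\to x$. From (8) we obtain:

- $y_i\le z+o_P(1)$ for every $i$;
- if $m_i>\ell_n$, then $i$ is neglected and $y_i=o(1)$;
- if $m_i<\ell_n$, then $i$ is not neglected and $y_i=z+o_P(1)$.

Some system is not neglected, so $\ell_n\ge\min_im_i$. We distinguish two cases, discarding events of vanishing probability.

If $\ell_n>\max_im_i$, then every $y_i$ equals $x+o_P(1)$, and $z\ge1-o_P(1)$. As $x\ne1$, this forces $x>1$.

Otherwise $z=1+o_P(1)$. Because $x$ is not a subset sum, some system $h$ has $m_h=\ell_n$, and $y_h$ lies between $0$ and $1$ and is bounded away from both. Therefore
$$\sum_{j:\,m_j<\ell_n}p_j^*<x<\sum_{j:\,m_j\le\ell_n}p_j^*.$$

In both cases, $i$ is neglected exactly when $\sum_{j:\,m_j<m_i}p_j^*>x$, and every other system has order $H\log L$ outputs. The ordering of the $m_i$ has the same limit law as that of the $G_i$, which proves (b). $\otimes$

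The limit in (a) is positive for every $x$. The limit in (b) vanishes exactly when $x>1-\min_ip_i^*$. Sample sizes only grow, so by (11) each limit is also an asymptotic lower bound at all smaller budgets. A longer warm-up lowers $L$, but the extra factors remain unbounded as long as $n_0=o(H)$.

**Example 3** *Take two systems with $p^*=(1/2,1/2)$, and let $\bar\Phi$ be the standard normal tail. Under Rule R with $n\sim xH\sqrt L$, the limit is $\bar\Phi(\sqrt2\,x)$, about $0.079$ at $x=1$. Under Rule D with $n\sim xH\log L$, it drops from $1/2$ to $0$ as $x$ crosses $1/2$. Equal allocation makes $2\bar\Phi(\sqrt{2n/H})$ errors on average, which tends to zero at both budgets.*

A small change to Rule R removes both the oscillation and the extra cost. For $a>0$, let **Rule R$_a$** be Rule R, without forced rounds, with $\hat I_i(k)$ replaced by $\hat I_i(k)+(\log k)^a/k$.

**Theorem 4** *Assume A1 and A2, and run Rule R$_a$.*

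*(a) If $a>1/2$, then $\lambda_n/n$ converges a.s. The limit is $p^*$ when $B$ is empty, and the uniform vector on $B$ otherwise.*

*(b) If $a\le1/2$ and $|B|\ge2$, then $\lambda_n/n$ does not converge to the uniform vector on $B$, even in probability.*

*(c) If $a>1/2$, then in the critical regime $g_n\to0$ whenever $n/H\to\infty$.*

**Proof:** Let $\phi(u)=2u^{1+a}/(1+a)$. The offset adds $\phi(\log k)-\phi(\log n_0)$ to $T_i(k)$, up to a bounded term and a martingale bounded in mean square. Both bounds are uniform in $n_0$. For $i\notin B$, we still have $\lambda_{i,n}\sim t_n/(2I_i)$. This settles the case $B=\emptyset$.

For $i\in B$, put $u_i=\log\lambda_{i,n}$. By (4) and (6),
$$F_i(u_i)+\phi(u_i)=t_n+O(1).$$
Thus $\phi(u_i)\sim t_n$. It follows that systems outside $B$ receive $o(n)$ outputs, and that $u_i\sim\log n$ for all $i\in B$. Subtract the equations for $i,j\in B$ and use (2) to obtain
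$$(1+o(1))(\log n)^a(u_i-u_j)=\beta_i(F_i(u_i))-\beta_j(F_j(u_j))+O(\log\log n).$$
The right side is a.s. at most $(\log n)^{1/2+o(1)}$ in absolute value, which proves (a). Divided by $\sqrt{\log n}$, it converges in distribution to $G_i-G_j$, which proves (b).

For (c), by (12) it suffices to show that $\min_i\lambda_{i,n}/H\to\infty$ in probability. Sample sizes only grow, so we may assume $n\le H\sqrt L$. By (13), uniformly for $k_-\le k\le H\sqrt L$,
$$T_i(k)=L-\phi(\log n_0)+\phi(\log k)+O_P(\sqrt L).$$
Between $k=n/(2r)$ and $k=n/r$, the term $\phi(\log k)$ increases by at least a constant times $(\log H)^a\ge L^a$. This dominates $\sqrt L$. With probability tending to one, every system therefore reaches $n/(2r)$ outputs before any reaches $n/r$. Some system has reached $n/r$ outputs by stage $n$, and the claim follows. $\otimes$

## 5 CONCLUDING REMARKS

On the boundary, the inverse of an estimated rate is of the order of the sample size. Rule R then acts as a reinforced urn in which estimation noise accumulates on a logarithmic time scale. Under A1 and A2, its limit set consists of the allocations to at most three boundary systems, and that of Rule D consists of the allocations to at most two. For normal systems close to the boundary, the same noise makes both rules less efficient than equal allocation by an unbounded factor. Adding $(\log k)/k$ to the estimates removes this loss from Rule R.

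Three cases are not covered here: the stochastic approximation estimator with $\gamma\ne0$ or unbounded outputs, Rule D with forced rounds, and the critical regime for outputs that are not normal.
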